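# A Note on the Fastest and the Slowest Convergence of Inverse Subspace Iteration

Claude

*Autonomous unpublished manuscript*

SUMMARY

Let a real symmetric matrix have the eigenvalues $\lambda_1\le\dots\le\lambda_n$. Inverse iteration with a shift below $\lambda_1$ is applied to a $p$-dimensional subspace whose Ritz values $\theta_1\le\dots\le\theta_p$ are prescribed and are not eigenvalues. We enclose the $j$th Ritz value after any number of steps between roots of two explicit secular equations. Suppose that $\theta_p<\lambda_{n-p+1}$. Then the upper bound is the exact worst case if $\theta_j<\lambda_{j+1}$ or $j=p$, and the lower bound is the exact best case if $\theta_{j-1}<\lambda_j$ or $j=1$. For $p=1$ the bounds are the sharp estimates of Neymeyr. For $p>1$ they can improve the known cluster robust estimates, which use a single initial Ritz value, by an arbitrarily large factor. For all other positions of the Ritz values, and for sufficiently large $n$, the worst case is reduced to problems of dimension at most $2p$.

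KEY WORDS: Symmetric eigenvalue problem; Inverse iteration; Subspace iteration; Ritz values; Secular equation.

## 1. Introduction

Inverse subspace iteration is the block form of inverse iteration. It serves to approximate several eigenvalues simultaneously; see Chapter 14 of Parlett [1]. We consider a symmetric matrix $A\in\mathbb R^{n\times n}$ with

$$Ax_i=\lambda_ix_i,\qquad \lambda_1\le\dots\le\lambda_n .$$

The eigenvalues are repeated according to their multiplicities, and the $x_i$ are orthonormal in the Euclidean product $(\cdot,\cdot)$. The coordinates of a vector $u$ are written $u_i=(x_i,u)$. For a shift $\sigma<\lambda_1$, $k$ steps of the iteration map a subspace $\mathcal X$ of dimension $p<n$ to

$$\mathcal X'=F\mathcal X,\qquad F=(A-\sigma I)^{-k}. \tag{1}$$

Progress is measured by the Ritz values $\theta_1(\mathcal X)\le\dots\le\theta_p(\mathcal X)$. These are the eigenvalues of $Q^TAQ$, where the columns of $Q$ form an orthonormal basis of $\mathcal X$. For $p=1$ the only Ritz value is the Rayleigh quotient.

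The classical estimates for (1) involve the angles between $\mathcal X$ and an invariant subspace [1]; see [2] for majorization versions and [3] for entrywise asymptotics. A second group of estimates uses only Ritz values of $\mathcal X$, which are known during the computation. Such estimates go back to Knyazev [4, 5]. For $p=1$ and positive definite $A$, Neymeyr [6] determined the largest and the smallest Rayleigh quotient that one step can produce from a given Rayleigh quotient. Estimates for blocks have been developed further in [7–9].

## 2. Convergence estimates for inverse subspace iteration

Our aim is to find the *largest and the smallest value* of $\theta_j(\mathcal X')$ on the *level set*

$$L(\theta)=\{\mathcal X\subset\mathbb R^n;\ \dim\mathcal X=p,\ \theta_l(\mathcal X)=\theta_l \text{ for } l=1,\dots,p\}. \tag{2}$$

The earlier results are expressed by the quantities

$$\Delta_{a,b}(t)=\frac{t-\lambda_a}{\lambda_b-t},\qquad \rho_{a,b}=\frac{\lambda_a-\sigma}{\lambda_b-\sigma}.$$

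For $p=k=1$, $0\le\sigma<\lambda_1$ and $\lambda_i<\theta_1<\lambda_{i+1}$, Theorem 2.1 of [6] gives the attainable bounds

$$\Delta_{i,i+1}(\theta_1(\mathcal X'))\le\rho_{i,i+1}^2\Delta_{i,i+1}(\theta_1),\qquad \Delta_{1,n}(\theta_1(\mathcal X'))\ge\rho_{1,n}^2\Delta_{1,n}(\theta_1). \tag{3}$$

For blocks, the closest results known to us are those of [4, 5, 7–9]. For the iteration (1) they take the form

$$\Delta_{a,i+1}(\theta_j(\mathcal X'))\le\rho_{a,i+1}^{2k}\,\Delta_{a,i+1}(\theta_l),\qquad j\le l\le p,\quad \lambda_i<\theta_l<\lambda_{i+1},\quad a=i-l+j. \tag{4}$$

Each of these estimates uses one initial Ritz value, and this forces a compromise. Suppose that $\lambda_l<\theta_l<\lambda_{l+1}$ for all $l$. The choice $l=j$ benefits from a small error $\theta_j-\lambda_j$, but it has the slow factor $\rho_{j,j+1}$. The choice $l=p$ has the cluster robust factor $\rho_{j,p+1}$, but it ignores how accurate $\theta_j$ already is. Theorem 2.1 below uses the Ritz values jointly. It also treats the fastest convergence.

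The proof works in the *orthogonal complement* of $\mathcal X$, where bounds on Ritz values become sign conditions on the resolvent of $A$. A rational interpolant with poles at the initial Ritz values combines these conditions. Several ingredients are classical. The inertia formula (9) belongs to Weinstein's theory of intermediate problems [10]; see also [11]. The secular equation of a hyperplane and its inversion can be found in Golub [12], and Scott [13] used prescribed Ritz values to slow down the Lanczos method. One-sided interpolation is the idea behind the Chebyshev–Markov–Stieltjes inequalities [14].

To define the bounds, we call

$$\beta_0<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m,\qquad m\ge1,$$

a *chain* if all $\beta_r$ are eigenvalues of $A$. With $h(\lambda)=(\lambda-\sigma)^{2k}$, the *secular equation* of the chain is

$$\sum_{r=0}^m\frac{h(\beta_r)\,w_r}{t-\beta_r}=0,\qquad w_r=\frac{\prod_{i=1}^m(\beta_r-\alpha_i)}{\prod_{i\ne r}(\beta_r-\beta_i)}>0. \tag{5}$$

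We will see that it has exactly $m$ roots $\tau_1,\dots,\tau_m$, and that $\beta_{r-1}<\tau_r<\alpha_r$.

Let $L(\theta)$ be nonempty and, as in [6], let no $\theta_l$ be an eigenvalue. Then $\lambda_l<\theta_l<\lambda_n$, and the *lag* $d_l\ge0$ of $\theta_l$ is defined by

$$\lambda_{l+d_l}<\theta_l<\lambda_{l+d_l+1}.$$

For a fixed index $j$ we use two kinds of chains.

*The lower chain.* Let $l_1<\dots<l_{m-1}$ be the indices $l<j$ with $d_l=0$; there may be none. We denote by $\tau_j^-$ the *largest* root of (5) for the chain

$$\lambda_1<\theta_{l_1}<\lambda_{l_1+1}<\dots<\theta_{l_{m-1}}<\lambda_{l_{m-1}+1}<\theta_j<\lambda_n. \tag{6}$$

*The upper chains.* For a nonempty set $S=\{l_1<\dots<l_m\}\subset\{j,\dots,p\}$ put $d(S)=\sum_{l\in S}d_l$. We call $S$ *admissible* if the $\theta_l$, $l\in S$, lie in different gaps of the spectrum and $j+d(S)\le l_1+d_{l_1}$. Every one-element set is admissible, and so is every nonempty set with $d(S)=0$. For admissible $S$ we denote by $\tau_j^+(S)$ the *smallest* root of (5) for the chain

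$$\beta_0=\lambda_{j+d(S)},\qquad \alpha_r=\theta_{l_r},\qquad \beta_r=\lambda_{l_r+d_{l_r}+1},\qquad r=1,\dots,m. \tag{7}$$

**Theorem 2.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric, $\sigma<\lambda_1$, $k\ge1$ and $1\le j\le p<n$. Let $L(\theta)$ be nonempty, and let no $\theta_l$ be an eigenvalue of $A$. Then, for every $\mathcal X\in L(\theta)$ and every admissible $S$, the iterate (1) satisfies*

$$\tau_j^-\le\theta_j(\mathcal X')\le\tau_j^+(S). \tag{8}$$

*If in addition $\theta_p<\lambda_{n-p+1}$, then the following holds.*

*(a) (Fastest convergence.) If $j=1$ or $\theta_{j-1}\le\tau_j^-$, then*

$$\min_{\mathcal X\in L(\theta)}\theta_j(\mathcal X')=\tau_j^- .$$

*In particular, this is true whenever $\theta_{j-1}<\lambda_j$.*

*(b) (Slowest convergence.) Let $\delta=\min\{d_j,\dots,d_p\}$ and $S_*=\{l;\ j\le l\le p,\ d_l=\delta\}$. Assume that $\delta=0$ or that $S_*$ has one element. If $\tau_j^+(S_*)\le\lambda_{j+\delta+1}$, then*

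$$\max_{\mathcal X\in L(\theta)}\theta_j(\mathcal X')=\tau_j^+(S_*).$$

*In particular, this is true whenever $\theta_j<\lambda_{j+1}$ or $j=p$.*

*In both cases a single subspace is extremal for all $\sigma$ and $k$ that satisfy the stated conditions.*

**Remark 2.2.** For $m=1$ the equation (5) reads

$$\frac{t-\beta_0}{\beta_1-t}=\frac{h(\beta_0)}{h(\beta_1)}\,\frac{\alpha_1-\beta_0}{\beta_1-\alpha_1}.$$

Hence the estimates (4) are the cases $S=\{l\}$ of (8). For $p=1$ all conditions for (a) and (b) hold automatically, and we recover (3) together with its sharpness.

If $\lambda_l<\theta_l<\lambda_{l+1}$ for all $l$ and $n\ge2p$, then (a) and (b) apply to every $j$. The two chains are then

$$\lambda_1<\theta_1<\lambda_2<\dots<\lambda_j<\theta_j<\lambda_n\qquad\text{and}\qquad\lambda_j<\theta_j<\lambda_{j+1}<\dots<\theta_p<\lambda_{p+1}.$$

So the best case is determined by $\theta_1,\dots,\theta_j$, and the worst case by $\theta_j,\dots,\theta_p$.

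*Proof of Theorem 2.1.*

*Step 1: Two facts on Ritz values.* We use the quadratic forms

$$R_s(u)=\sum_i\frac{u_i^2}{\lambda_i-s},\qquad H_s(u)=R_s(F^{-1}u)=\sum_i\frac{h(\lambda_i)\,u_i^2}{\lambda_i-s},$$

in which terms with $u_i=0$ are omitted. Let $s$ not be an eigenvalue, and let $q$ eigenvalues be less than $s$. Let a subspace $\mathcal Z$ have $a$ Ritz values less than $s$ and $b$ Ritz values equal to $s$. Then

$$R_s \text{ restricted to } \mathcal Z^\perp \text{ has } q-a-b \text{ negative eigenvalues and } b \text{ zero eigenvalues.} \tag{9}$$

To see this, let the columns of $Q$ and $U$ be orthonormal bases of $\mathcal Z$ and $\mathcal Z^\perp$. Put $c=\dim\mathcal Z^\perp$ and $W=U^T(A-sI)^{-1}U$. By block elimination,

$$\begin{pmatrix}A-sI&U\\U^T&0\end{pmatrix}\quad\text{is congruent to both}\quad (A-sI)\oplus(-W)\quad\text{and}\quad Q^T(A-sI)Q\oplus\begin{pmatrix}0&I_c\\I_c&0\end{pmatrix}.$$

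Thus $W$ has $b$ zero eigenvalues and $a+c-q$ positive eigenvalues, which proves (9).

By (9), the maximal dimension of a subspace of $\mathcal Z^\perp$ on which $R_s\le0$ is $q-a$. We also have $(F\mathcal Z)^\perp=F^{-1}\mathcal Z^\perp$. So for $\lambda_q<t<\lambda_{q+1}$, $q\ge j$ and $\dim\mathcal Z\ge j$,

$$\theta_j(F\mathcal Z)\ge t\iff H_t\le0\text{ on a subspace of }\mathcal Z^\perp\text{ of dimension }q-j+1. \tag{10}$$

For $\mathcal X\in L(\theta)$ and $s=\theta_l$ we have $q=l+d_l$, $a\le l-1$ and $a+b\ge l$. Therefore

$$R_{\theta_l}\ge0\text{ on a subspace of }\mathcal X^\perp\text{ of codimension at most }d_l\text{ in }\mathcal X^\perp, \tag{11}$$

$$R_{\theta_l}\le0\text{ on a subspace of }\mathcal X^\perp\text{ of dimension }d_l+1. \tag{12}$$

The second fact is Cauchy's interlacing theorem with its converse by Fan and Pall [15], in the real symmetric case. A subspace $\mathcal V$ of dimension $N\ge p$ contains a $p$-dimensional subspace with the Ritz values $\theta_1\le\dots\le\theta_p$ if and only if

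$$\theta_l(\mathcal V)\le\theta_l\le\theta_{l+N-p}(\mathcal V),\qquad l=1,\dots,p. \tag{13}$$

*Step 2: The interpolant of a chain.* For a given chain let

$$G(\lambda)=\frac{\prod_{r=1}^m(\lambda-\alpha_r)}{\prod_{r=0}^m(\lambda-\beta_r)}=\sum_{r=0}^m\frac{w_r}{\lambda-\beta_r},\qquad G_h(\lambda)=\sum_{r=0}^m\frac{h(\beta_r)w_r}{\lambda-\beta_r},\qquad\varphi=\frac{G_h}{G}.$$

The rational function $\varphi$ satisfies $\varphi(\beta_r)=h(\beta_r)$ for $r=0,\dots,m$, and it has the expansion

$$\varphi(\lambda)=\varphi(\infty)+\sum_{r=1}^m\frac{\gamma_r}{\lambda-\alpha_r},\qquad\gamma_r=\frac{G_h(\alpha_r)}{G'(\alpha_r)}.$$

Since the weights are positive, $G'(\alpha_r)<0$. Since $G(\alpha_r)=0$ and $h(\beta_0)<\dots<h(\beta_m)$,

$$G_h(\alpha_r)=\sum_{i\ne r}\frac{(h(\beta_i)-h(\beta_r))\,w_i}{\alpha_r-\beta_i}<0,$$

every term being negative. Hence $\gamma_r>0$, and *$\varphi$ is strictly decreasing on every interval that contains no $\alpha_r$.*

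On $[\beta_{r-1},\alpha_r)$ the function $\varphi$ falls from a positive value to $-\infty$, so it has a zero $\tau_r\in(\beta_{r-1},\alpha_r)$. These are all the roots of (5), because the numerator of $G_h$ has degree $m$. If $\tau$ is one of them, then subtracting $\varphi(\tau)=0$ from the expansion gives

$$\frac{\varphi(\lambda)}{\lambda-\tau}=\sum_{r=1}^m\frac{c_r}{\lambda-\alpha_r},\qquad c_r=\frac{\gamma_r}{\alpha_r-\tau}. \tag{14}$$

For $\tau=\tau_1$ all $c_r$ are positive. For $\tau=\tau_m$ the coefficient $c_m$ is positive and all others are negative.

Next, let $z_0,\dots,z_m$ be orthonormal eigenvectors for $\beta_0,\dots,\beta_m$. Let $\mathcal C$ be the orthogonal complement of $z=\sum_r\sqrt{w_r}\,z_r$ within their span. Then $F\mathcal C$ is the orthogonal complement of $F^{-1}z$ in this span, and $R_s(z)=-G(s)$, $R_s(F^{-1}z)=-G_h(s)$. Applying (9) to the restriction of $A$ to the span, we find that

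$$\mathcal C\text{ has the Ritz values }\alpha_1,\dots,\alpha_m,\qquad F\mathcal C\text{ has the Ritz values }\tau_1,\dots,\tau_m. \tag{15}$$

*Step 3: The upper bound.* Take the chain (7), and put $\tau=\tau_1$ and $d=d(S)$. Suppose that $\theta_j(\mathcal X')>\tau$. Choose $t\in(\tau,\theta_j(\mathcal X'))$ outside the spectrum, and let $q$ be the number of eigenvalues less than $t$. Then $q\ge j+d$, since $\beta_0<\tau$.

By (10), $H_t\le0$ on a subspace of $\mathcal X^\perp$ of dimension $q-j+1$. By (11), at most $d$ linear conditions enforce $R_{\alpha_r}\ge0$ for all $r$. After imposing $q-j-d$ further conditions, we still find a vector $u\ne0$ with

$$H_t(u)\le0,\qquad R_{\alpha_r}(u)\ge0\quad(1\le r\le m),\qquad u_i=0\quad(j+d<i\le q).$$

If $u_i\neq0$, then $\lambda_i\le\beta_0$ or $\lambda_i>t$. So $s\mapsto H_s(u)$ has no pole in $[\tau,t]$ and is strictly increasing there. Hence $H_\tau(u)<0$.

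We now compare $h$ with $\varphi$ at the eigenvalues $\lambda_i$ with $u_i\ne0$.

- If $\lambda_i\le\beta_0$, then $h(\lambda_i)\le h(\beta_0)=\varphi(\beta_0)\le\varphi(\lambda_i)$.
- If $\tau<\lambda_i<\alpha_1$, then $h(\lambda_i)>0>\varphi(\lambda_i)$.
- If $\lambda_i>\alpha_1$, let $\alpha_r$ be the largest pole less than $\lambda_i$. As $\beta_r$ is the first eigenvalue above $\alpha_r$, we have $\beta_r\le\lambda_i$. So $h(\lambda_i)\ge h(\beta_r)=\varphi(\beta_r)\ge\varphi(\lambda_i)$.

In each case $(h(\lambda_i)-\varphi(\lambda_i))/(\lambda_i-\tau)\ge0$. With (14) we obtain

$$H_\tau(u)\ge\sum_i\frac{\varphi(\lambda_i)\,u_i^2}{\lambda_i-\tau}=\sum_{r=1}^mc_rR_{\alpha_r}(u)\ge0 .$$

This contradiction proves the upper bound in (8). The choice $S=\{j\}$ shows in particular that

$$\theta_j(\mathcal X')<\theta_j(\mathcal X). \tag{16}$$

*Step 4: The lower bound.* Take the chain (6) and $\tau=\tau_m<\theta_j$. Since $\theta_j(\mathcal X')\ge\lambda_j$, we may assume that $\tau>\lambda_j$. Let $q$ be the number of eigenvalues less than $\tau$, so that $j\le q\le j+d_j$.

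On the subspace given by (12) for $l=j$, impose the conditions $u_i=0$ for $q<i\le j+d_j$. This leaves a subspace $\mathcal N\subset\mathcal X^\perp$ of dimension at least $q-j+1$. Every $u\in\mathcal N$ satisfies $R_{\alpha_m}(u)\le0$. By (11) it also satisfies $R_{\alpha_r}(u)\ge0$ for $r<m$, because these Ritz values have lag zero. If $u_i\ne0$, there are two cases.

- If $\lambda_i<\tau$, then $\beta_r\le\lambda_i<\alpha_{r+1}$ for some $r\in\{0,\dots,m-1\}$, since (6) leaves no eigenvalue below $\beta_0$ or in $[\alpha_r,\beta_r)$ for $1\le r<m$. Hence $h(\lambda_i)\ge h(\beta_r)=\varphi(\beta_r)\ge\varphi(\lambda_i)$.
- If $\alpha_m<\lambda_i\le\beta_m=\lambda_n$, then $h(\lambda_i)\le h(\beta_m)=\varphi(\beta_m)\le\varphi(\lambda_i)$.

In both cases $(h(\lambda_i)-\varphi(\lambda_i))/(\lambda_i-\tau)\le0$. Let $t\in(\lambda_q,\tau)$. Then $s\mapsto H_s(u)$ has no pole in $[t,\tau]$, and (14) yields

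$$H_t(u)\le H_\tau(u)\le\sum_{r=1}^mc_rR_{\alpha_r}(u)\le0\qquad\text{for all }u\in\mathcal N .$$

By (10), $\theta_j(\mathcal X')\ge t$. Letting $t\to\tau$ completes the proof of (8).

*Step 5: Proof of (a).* Let $T=\{l<j;\ d_l=0\}$. Form the subspace $\mathcal C$ of (15) for the chain (6) within

$$\mathcal E=\operatorname{span}\bigl(\{x_1,x_n\}\cup\{x_{l+1};\ l\in T\}\bigr).$$

Its Ritz values are the $\theta_l$ with $l\in T\cup\{j\}$. We realize the other $p-m$ Ritz values in the invariant subspace $\mathcal E^\perp$. In ascending order, the eigenvalues of $A$ on $\mathcal E^\perp$ are

$$\lambda_{l+1}\quad(l<j,\ l\notin T),\qquad\text{followed by}\qquad\lambda_{j+1},\dots,\lambda_{n-1}.$$

We have $\lambda_{l+1}<\theta_l$ for $l<j$, $l\notin T$, and $\lambda_l<\theta_l$ for $j<l\le p$. These are the left inequalities of (13). From $\lambda_j<\theta_p<\lambda_{n-p+1}$ we get $j\le n-p$. So the list ends with the $p-1$ numbers $\lambda_{n-p+1},\dots,\lambda_{n-1}$, all of which exceed $\theta_p$. Since $p-m\le p-1$, the right inequalities of (13) hold too.

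Hence there is a subspace $\mathcal Y\subset\mathcal E^\perp$ with $\mathcal X=\mathcal C\oplus\mathcal Y\in L(\theta)$. The Ritz values of $\mathcal X'$ are those of $F\mathcal C$ together with those of $F\mathcal Y$. The $m$ Ritz values of $F\mathcal C$ are at most $\tau_j^-$. If $j>m$, then (16), applied to $\mathcal Y$, shows that $F\mathcal Y$ has at least $j-m$ Ritz values below $\theta_{j-1}\le\tau_j^-$. Thus $\theta_j(\mathcal X')\le\tau_j^-$, and equality holds by (8).

If $\theta_{j-1}<\lambda_j$, then $j-1\in T$ and $\theta_{j-1}<\beta_{m-1}<\tau_j^-$. So the hypothesis of (a) is satisfied.

*Step 6: Proof of (b).* The set $S_*$ is admissible, and $d(S_*)=\delta$. Form $\mathcal C$ for the chain (7) from the eigenvectors $x_{j+\delta}$ and $x_{l+\delta+1}$, $l\in S_*$. With $N=n-\delta-1$ let

$$\mathcal V=\operatorname{span}\{x_1,\dots,x_{j-1}\}\oplus\mathcal C\oplus\operatorname{span}\{x_{l+\delta+1};\ j\le l\le N,\ l\notin S_*\}.$$

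From $\lambda_{p+\delta}<\theta_p<\lambda_{n-p+1}$ we get $N\ge2p-1$. The subspace $\mathcal V$ has dimension $N$, and

$$\theta_l(\mathcal V)=\begin{cases}\lambda_l,&l<j,\\ \theta_l,&l\in S_*,\\ \lambda_{l+\delta+1},&\text{otherwise}.\end{cases}$$

These numbers are in ascending order, since the $l$th one lies in $[\lambda_{l+\delta},\lambda_{l+\delta+1}]$ for $l\ge j$.

For $j\le l\le p$ and $l\notin S_*$ we have $d_l\ge\delta+1$. Hence $\theta_l(\mathcal V)\le\theta_l$ for all $l\le p$. The index $l'=l+N-p$ is at least $p$. So $\theta_{l'}(\mathcal V)$ equals either $\theta_p$ or $\lambda_{l+n-p}$, and both are at least $\theta_l$. By (13), $\mathcal V$ contains some $\mathcal X\in L(\theta)$.

The Ritz values of $F\mathcal V$ are $\lambda_1,\dots,\lambda_{j-1}$, the roots $\tau_1,\dots,\tau_m$, and eigenvalues that are at least $\lambda_{j+\delta+1}\ge\tau_1$. Therefore

$$\theta_j(\mathcal X')\ge\theta_j(F\mathcal V)\ge\tau_1=\tau_j^+(S_*),$$

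and equality holds by (8).

If $\theta_j<\lambda_{j+1}$, then $\delta=0$, and if $j=p$, then $S_*=\{p\}$. In both cases $j\in S_*$, so that $\tau_1<\theta_j<\lambda_{j+\delta+1}$ and the hypotheses of (b) are satisfied. Finally, the subspaces constructed in Steps 5 and 6 do not depend on $\sigma$ or $k$. □

**Remark 2.3.** For a single step, the expansion of $G$ at infinity gives $\sum w_r=1$ and $\sum w_r\beta_r=\sum\beta_r-\sum\alpha_r$. This turns (5) into

$$(t-\sigma)^2\prod_{r=1}^m(t-\alpha_r)=\Bigl(t-2\sigma+\sum_{r=0}^m\beta_r-\sum_{r=1}^m\alpha_r\Bigr)\prod_{r=0}^m(t-\beta_r).$$

As an example, take $A=\operatorname{diag}(1,2,10,100)$, $\sigma=0$, $k=1$ and $\theta=(1.1,\,3)$. For $l=1$ and $l=2$, the estimates (4) bound the error $\theta_1(\mathcal X')-\lambda_1$ by $1/37$ and $1/39\approx0.0256$. The exact maximum of $\theta_1(\mathcal X')$ is the smaller root of $435t^2-1324t+890$, which gives the error $0.00221$ to three digits.

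The gain over (4) can be arbitrarily large. In the interlacing situation of Remark 2.2, divide (5) by $h(\beta_m)$ and let $k\to\infty$. With the weights of the respective chains one obtains

$$\tau_j^+(S_*)-\lambda_j\sim(\lambda_{p+1}-\lambda_j)\,\frac{w_0}{w_m}\,\rho_{j,p+1}^{2k},\qquad\tau_j^--\lambda_j\sim(\lambda_n-\lambda_j)\,\frac{w_{m-1}}{w_m}\,\rho_{j,n}^{2k}.$$

For large $k$ the best of the estimates (4) is the one with $l=p$. It has $\Delta_{j,p+1}(\theta_p)$ in place of $w_0/w_m$. For $j<p$ this constant does not depend on $\theta_j$, whereas $w_0/w_m\to0$ as $\theta_j\to\lambda_j$.

**Remark 2.4.** The proof uses only that $F=f(A)$ is nonsingular and that $h=f^{-2}$ is strictly increasing on the set of eigenvalues. Theorem 2.1 therefore holds for every real function $f$ with these properties. In particular, the shift may change from step to step, provided that each shift is not an eigenvalue and lies below the midpoint of the two smallest distinct eigenvalues.

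Outside the cases (a) and (b) the bounds (8) remain valid, but we do not have a formula for the extreme values. The next lemma shows that the slowest convergence is still a low-dimensional problem. It involves at most $2(p-j+1)$ consecutive eigenvalues at a time, which extends the two-dimensional reduction for the upper bound in [6].

**Lemma 2.5.** *Under the assumptions for (8), let $n\ge2p+d_j+1$. Put $\nu=p-j+1$ and*

$$\mathcal E_q=\operatorname{span}\{x_i;\ \max(j,q-\nu+1)\le i\le q+\nu\},\qquad q=j,\dots,j+d_j .$$

*Then*

$$\max_{\mathcal X\in L(\theta)}\theta_j(\mathcal X')=\max_{\mathcal Y}\theta_1(F\mathcal Y), \tag{17}$$

*where $\mathcal Y$ runs through the $\nu$-dimensional subspaces that lie in one of the $\mathcal E_q$ and satisfy $\theta_r(\mathcal Y)\le\theta_{j+r-1}$ for $r=1,\dots,\nu$.*

*Proof.* Both maxima are taken over compact sets. The construction below shows that the second set is nonempty.

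Given such a $\mathcal Y\subset\mathcal E_q$, let

$$\mathcal V=\operatorname{span}\{x_1,\dots,x_{j-1}\}\oplus\mathcal Y\oplus\operatorname{span}\{x_i;\ i>q+\nu\}.$$

Then $\theta_l(\mathcal V)\le\theta_l$ for $l\le p$. As $q+\nu\le n-p$, the $p$ largest Ritz values of $\mathcal V$ are the numbers $\lambda_{l+n-p}\ge\theta_l$. By (13), $\mathcal V$ contains some $\mathcal X\in L(\theta)$, and $\theta_j(\mathcal X')\ge\theta_j(F\mathcal V)=\theta_1(F\mathcal Y)$. This proves "$\ge$" in (17).

For the converse we need an elementary fact. For each subspace $\mathcal W\subset\mathbb R^M$ of dimension $c$ there is a linear isometry $v\mapsto\tilde v$ onto the span of the first $c$ unit vectors such that

$$\sum_i\omega_i\tilde v_i^2\ge\sum_i\omega_iv_i^2\qquad\text{for all }v\in\mathcal W\text{ and all }\omega_1\ge\dots\ge\omega_M . \tag{18}$$

Indeed, choose orthonormal vectors $v^{(c)},v^{(c-1)},\dots,v^{(1)}\in\mathcal W$, in this order, so that the first $r-1$ coordinates of $v^{(r)}$ vanish. Each choice is subject to only $c-1$ linear conditions. Map $v^{(r)}$ to the $r$th unit vector. The first $r$ coordinates of $v$ agree with those of $\sum_{i\le r}\tilde v_iv^{(i)}$. Hence $\sum_{i\le r}v_i^2\le\sum_{i\le r}\tilde v_i^2$ for $r\le c$. This inequality is trivial for $r>c$, and it is an equality for $r=M$. Summation by parts gives (18).

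Now let $\mathcal X\in L(\theta)$. If $\theta_j(\mathcal X')$ were equal to $\lambda_j$, then the span of the first $j$ Ritz vectors of $\mathcal X'$ would meet $\operatorname{span}\{x_j,\dots,x_n\}$ in an eigenvector. This eigenvector would also lie in $\mathcal X$, although no $\theta_l$ is an eigenvalue. Together with (16) this shows that $\lambda_q<\theta_j(\mathcal X')\le\lambda_{q+1}$ for some $q\in\{j,\dots,j+d_j\}$. It suffices to construct, for each $t\in(\lambda_q,\theta_j(\mathcal X'))$, a subspace $\mathcal Y\subset\mathcal E_q$ as in the lemma with $\theta_1(F\mathcal Y)\ge t$.

We first split off $x_1,\dots,x_{j-1}$. By (10), $H_t\le0$ on a subspace $\mathcal N\subset\mathcal X^\perp$ of dimension $q-j+1$. For $u\in\mathcal N$, apply the isometry of (18) to the scaled coordinates $v_i=u_i/\sqrt{t-\lambda_i}$, taken in the order $i=q,q-1,\dots,1$. Undo the scaling, and leave the coordinates with $i>q$ unchanged. This defines an injective linear map $u\mapsto\tilde u$ whose image $\tilde{\mathcal N}$ is orthogonal to $x_1,\dots,x_{j-1}$. In the chosen order, the weights $h(\lambda_i)$ are nonincreasing, and so are the weights $-(t-\lambda_i)/(s-\lambda_i)$ for $s>t$. As $\theta_j>t$, (18) gives

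$$H_t(\tilde u)\le H_t(u)\le0,\qquad R_{\theta_l}(\tilde u)\ge R_{\theta_l}(u)\quad(l\ge j).$$

Let $\mathcal Z=\tilde{\mathcal N}^\perp$; its dimension is $n-q+j-1\ge p$. By (10), $\theta_j(F\mathcal Z)\ge t$. For $l\ge j$, (11) shows that $R_{\theta_l}$ has at most $d_l$ negative eigenvalues on $\tilde{\mathcal N}$. So $\theta_l(\mathcal Z)\le\theta_l$ by (9). Write

$$\mathcal Z=\operatorname{span}\{x_1,\dots,x_{j-1}\}\oplus\mathcal Z_0,\qquad\mathcal Z_0\subset\operatorname{span}\{x_j,\dots,x_n\}.$$

The span $\mathcal Y_0$ of the first $\nu$ Ritz vectors of $\mathcal Z_0$ then satisfies

$$\theta_r(\mathcal Y_0)=\theta_{j+r-1}(\mathcal Z)\le\theta_{j+r-1},\qquad\theta_1(F\mathcal Y_0)\ge\theta_1(F\mathcal Z_0)=\theta_j(F\mathcal Z)\ge t .$$

It remains to move $\mathcal Y_0$ into $\mathcal E_q$. For $y\in\mathcal Y_0$ use the scaled coordinates $v_i=\sqrt{|\lambda_i-t|}\,y_i$. Apply the isometry of (18) separately to the index sequences $i=q+1,\dots,n$ and $i=q,q-1,\dots,j$. Along each sequence, the weights $1/|\lambda_i-t|$ and the weights $\operatorname{sign}(\lambda_i-t)/h(\lambda_i)$ are nonincreasing. After undoing the scaling we have a linear map $y\mapsto\tilde y\in\mathcal E_q$ with

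$$(\tilde y,(A-tI)\tilde y)=(y,(A-tI)y),\qquad(\tilde y,\tilde y)\ge(y,y),$$

$$(F\tilde y,(A-tI)F\tilde y)\ge(Fy,(A-tI)Fy)\ge0 .$$

The map is injective, so its image $\mathcal Y$ has dimension $\nu$. The last inequality gives $\theta_1(F\mathcal Y)\ge t$. The first two relations give $(\tilde y,(A-sI)\tilde y)\le(y,(A-sI)y)$ for all $s\ge t$. With $s=\theta_{j+r-1}$, the Courant–Fischer principle yields $\theta_r(\mathcal Y)\le\theta_{j+r-1}$. □

**Remark 2.6.** For a general shift inside the spectrum, $h$ is not monotone and Theorem 2.1 does not apply. Step 1 still reduces the worst case to linear inequalities, as far as it stays below $\lambda_{j+1}$. Let $L(\theta)$ be as in the theorem with $\theta_p<\lambda_{n-p}$, let $\sigma$ be any real number outside the spectrum, and let $\lambda_j<t<\lambda_{j+1}$. Then some $\mathcal X\in L(\theta)$ has $\theta_j(\mathcal X')\ge t$ if and only if there is a vector $u\ne0$ with

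$$H_t(u)\le0\qquad\text{and}\qquad R_{\theta_l}(u)\ge0\quad\text{for all }l\text{ with }d_l=0 .$$

These conditions are linear in the numbers $u_i^2$. Their necessity follows from (10) and (11).

Conversely, given such a $u$, the hyperplane $\mathcal V=u^\perp$ satisfies $\theta_j(F\mathcal V)\ge t$ by (10). We have $\theta_l(\mathcal V)\le\theta_l$ by (9) if $d_l=0$, and $\theta_l(\mathcal V)\le\lambda_{l+1}<\theta_l$ otherwise. Moreover, $\theta_{l+n-1-p}(\mathcal V)\ge\lambda_{n-p}>\theta_l$. By (13), $\mathcal V$ contains some $\mathcal X\in L(\theta)$, and this subspace has $\theta_j(\mathcal X')\ge t$.
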